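\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,parskip,times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[1]{\langle#1\rangle}
\let\hat\widehat
\let\tilde\widetilde

\title{A short proof of the convergence rate for inverse covariance\\ estimation in Kronecker sum models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou, Park and Shedden (2025) bound the operator norm error of a nodewise
corrected Lasso estimator of $A^{-1}$, computed from one subgaussian matrix
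$X=Z_1A^{1/2}+B^{1/2}Z_2$. We give a short proof of their theorem, whose only
external input is the Hanson--Wright inequality. The proof also lowers the
powers of the condition number $\kappa$ in their two bounds, from $\kappa^2$ to
$\kappa^{1/2}$ and from $\kappa^4$ to $\kappa^2$. For bounded $\kappa$ we recover
the theorem with its printed penalty and sparsity conditions. For growing
$\kappa$, two examples show that the printed statement needs repair, and we
prove it with the penalty level and the explicit conditions that the original
argument requires.
\end{abstract}

\section{Introduction}

Measurement errors are often correlated across the units on which data are
collected. The Kronecker sum model of Rudelson and Zhou~\cite{RZ17} describes
such data by a single $n\times m$ matrix
\begin{equation}\label{eq:model}
X=Z_1A^{1/2}+B^{1/2}Z_2,\qquad A\succ0,\quad B\succeq0,\quad m\ge2 .
\end{equation}
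The first term is the signal and the second is the error. The $2nm$ entries of
$Z_1$ and $Z_2$ are independent, with mean $0$, variance $1$ and $\psi_2$ norm at
most $K$. The target is $\Theta=A^{-1}=(\theta_{ij})$. The two components are
separated by a normalization:

\textbf{(A1)} $\tr(A)=m$.

Under (A1), one estimates $\tau_B=\tr(B)/n$ and $A$ by
\begin{equation}\label{eq:Gamma}
\hat\tau_B=\Big(\frac{\norm{X}_F^2}{nm}-1\Big)_+,\qquad
\hat\Gamma=\frac1nX^TX-\hat\tau_BI_m .
\end{equation}
Zhou, Park and Shedden~\cite[Theorem 3.1]{ZPS} give the rate at which nodewise
regression based on $\hat\Gamma$ recovers a sparse $\Theta$. Their proof splits
each regression score into signal, residual and error terms, which are
controlled on five separate events. It then imports restricted eigenvalue and
entrywise bounds from~\cite{RZ17}, and the analysis of the nonconvex Lasso and of
the inversion step from Loh and Wainwright~\cite[Corollary 5]{LW12}.

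We replace this chain, including the imported parts, by three observations.
\begin{enumerate}
\item There is no need to split $X$. One deviation inequality for linear
functionals of $X^TX$ covers the scores, the trace estimate and the curvature.
\item A bilinear form is reproduced exactly, in expectation, when its two
arguments are sampled independently. This turns a union bound over a finite set
into a bound for all pairs of vectors, without sparse eigenvalues or a cone
decomposition.
\item The optimality condition of a regression need only be tested at two
points. The true coefficient vector gives the error bound. The zero vector shows
that the estimated residual variance is at least $\lambda_{\min}(A)/4$, so it can
be inverted without a perturbation argument.
\end{enumerate}
The complete proof consists of Sections~\ref{sec:proof} and~\ref{sec:lemmas}.

\section{Models and methods}

The estimator of~\cite{ZPS} follows the construction of
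Yuan~\cite{Yuan10} and of~\cite{LW12}.

\textsc{Algorithm 1:} the input is $\hat\Gamma$, penalties
$\lambda^1,\dots,\lambda^m>0$ and a radius $b_1>0$.\\
\textbf{(1)} For each $j$, let $\hat\beta^j\in\R^{m-1}$ be any minimizer of
\begin{equation}\label{eq:lasso}
\tfrac12\beta^T\hat\Gamma_{-j,-j}\beta-\hat\Gamma_{j,-j}\beta+\lambda^j\norm{\beta}_1
\quad\text{subject to }\norm{\beta}_1\le b_1 .
\end{equation}
\textbf{(2)} Put $\hat\sigma_j^2=\hat\Gamma_{jj}-\hat\Gamma_{j,-j}\hat\beta^j$,
$\ \tilde\Theta_{jj}=1/\hat\sigma_j^2$ and
$\tilde\Theta_{-j,j}=-\hat\beta^j/\hat\sigma_j^2$.\\
\textbf{(3)} Let $\hat\Theta$ be any symmetric matrix closest to $\tilde\Theta$ in
the maximum absolute column sum $\norm{\cdot}_1$.

The norm in step (3) is understood to sum along each regression. We therefore
store the regressions as columns, although \cite{ZPS} displays them as rows. Rows
and the maximum row sum, as in~\cite{Zhou24}, give the same $\hat\Theta$. For every
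symmetric $T$, step (3) implies
\begin{equation}\label{eq:proj}
\norm{\hat\Theta-T}_2\le\norm{\hat\Theta-T}_1\le2\norm{\tilde\Theta-T}_1 .
\end{equation}

\subsection{The errors-in-variables regression}

The regression of the $j$th signal variable on the others has coefficients
$\beta^{j*}=-\Theta_{-j,j}/\theta_{jj}$ and residual variance
$\sigma_j^2=1/\theta_{jj}$. We keep the response and the covariates together in
the vector $w^j=\sigma_j^2\Theta e_j$, which equals $1$ in position $j$ and
$-\beta^{j*}$ elsewhere. With $\mu=\lambda_{\min}(A)$,
\begin{equation}\label{eq:w}
Aw^j=\sigma_j^2e_j,\qquad
\mu\le\mu\norm{w^j}_2^2\le(w^j)^TAw^j=\sigma_j^2\le\norm{A}_2 .
\end{equation}
Define two covariance matrices and an effective sample size by
\[
\Sigma=A+\tau_BI_m,\qquad\bar\Sigma=A+\norm{B}_2I_m,\qquad
n_e=n\,\frac{\mu+\tau_B}{\mu+\norm{B}_2}.
\]
Then $\bar\Sigma\preceq(n/n_e)\Sigma$, and $\tr(B)/\norm{B}_2\le n_e\le n$ when
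$B\ne0$. Write $\Delta_0=\frac1nX^TX-\Sigma$ and $\Delta=\hat\Gamma-A$. By (A1),
$\hat\tau_B=(\tau_B+\tr(\Delta_0)/m)_+$, so
\begin{equation}\label{eq:trace}
\Delta=\Delta_0-(\hat\tau_B-\tau_B)I_m,\qquad
\abs{\hat\tau_B-\tau_B}\le\abs{\tr(\Delta_0)}/m .
\end{equation}
The next proposition is all that we use about the distribution of $X$.

\begin{proposition}\label{prop:dev}
There is an absolute constant $C_1\ge1$ such that, for every fixed
$G\in\R^{m\times m}$ and $0<t\le n_e$, with probability at least $1-2e^{-t}$,
\[
\abs{\ip{G,\Delta_0}}\le C_1K^2\sqrt{t/n}\;\norm{\bar\Sigma^{1/2}G\Sigma^{1/2}}_F .
\]
\end{proposition}

\subsection{Notation and organization}

For matrices, $\norm{\cdot}_2$ is the operator norm, $\norm{\cdot}_F$ is the
Frobenius norm and $\ip{G,H}=\tr(G^TH)$. For $T\succeq0$ put
$\norm{v}_T=(v^TTv)^{1/2}$. We use
$\norm{\xi}_{\psi_2}=\inf\{t>0:\E e^{\xi^2/t^2}\le2\}$, so that $K\ge1$. Let
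$\kappa=\norm{A}_2/\mu$ and $a_{\max}=\max_iA_{ii}$. By (A1), $\mu\le1\le a_{\max}$.
We set
\[
r=\sqrt{\frac{\log m}{n}},\qquad d_0=\frac{n}{\log m},\qquad
M=\frac{a_{\max}+\tau_B}{\mu},
\]
and we keep from~\cite{ZPS} the symbols
\[
D_0'=\norm{B}_2^{1/2}+a_{\max}^{1/2},\qquad
\tau_B^{+/2}=\sqrt{\tau_B}+2\big(\norm{A}_2^{1/2}+\norm{B}_2^{1/2}\big)/\sqrt m .
\]
Constants implied by $O$, $\Omega$ and $\asymp$ do not depend on $n$, $m$ or the
sparsity $d$.

Section~\ref{sec:theory} states the theorem and derives it from two lemmas.
Section~\ref{sec:lemmas} proves the proposition and the lemmas.
Appendix~\ref{app:compare} compares our hypotheses with those of~\cite{ZPS}, and
Appendix~\ref{app:examples} contains the two examples.

\section{Theoretical properties}\label{sec:theory}

We first recall Theorem 3.1 of~\cite{ZPS}. Besides (A1), it assumes the following.

\textbf{(A2)} $\kappa=O(\sqrt{d_0})$.

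\textbf{(A3)} $\tau_B=O(\norm{A}_2)$, $\ \norm{B}_F^2/\norm{B}_2^2=\Omega(\log m)$ and
$\tr(B)/\norm{B}_2=\Omega\big(d_0\log(e+m/d_0)\big)$.

The columns of $\Theta$ have at most $d=O(d_0)$ nonzero entries. The radius is
$b_1=b_0\sqrt d$, where $\phi b_0^2\le\norm{\beta^{j*}}_2^2\le b_0^2$ for all $j$ and
a constant $\phi\in(0,1)$. The penalties satisfy $\lambda^j\ge4\psi_j^0r$, where
\[
\psi_j^0=C_0K^2D_0'\big(\tau_B^{+/2}\norm{\beta^{j*}}_2+\sigma_j\big).
\]
The conclusions are\footnote{In~\cite{ZPS} the first bound has a factor
$K^2(A)$, which Remark 3.2 there evaluates as $\kappa^2$. The logarithm in (A3) is
printed as $\log(m/d_0)$. We keep it at least $1$, as the explicit version in
Theorem B.5 there does.}
\begin{equation}\label{eq:ZPS}
\norm{\hat\Theta-\Theta}_2=O_P\Big(\kappa^2\,\frac{d\max_j\lambda^j}{\mu^2}\Big),
\qquad
\frac{\norm{\hat\Theta-\Theta}_2}{\norm{\Theta}_2}=O_P(\kappa^4dr),
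\end{equation}
the second under the further conditions $\norm{B}_2=O(\norm{A}_2)$ and
$\lambda^j\asymp\psi_j^0r$.

We prove a nonasymptotic form of this result. Fix a constant $C_0\ge2C_1$ and let
\begin{equation}\label{eq:psi}
\psi_j=C_0K^2D_0'\big(\tau_B^{+/2}\norm{\beta^{j*}}_2+\sigma_j+\sqrt{\tau_B}\big).
\end{equation}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:model} and (A1). Let the columns of $\Theta$ have at most $d$
nonzero entries, and let $b_1=b_0\sqrt d$ with $b_0\ge\max_j\norm{\beta^{j*}}_2$.
Suppose that $\lambda^j\ge4\psi_jr$ for all $j$, and that some integer $s\ge1$
satisfies
\begin{align}
n_e&\ge384\,C_1^2K^4M^2\,s\log(e+m/s),\label{eq:C1}\\
\lambda^j&\ge2\mu b_1/s\quad\text{for all }j.\label{eq:C2}
\end{align}
Then, with probability at least $1-6/m^2$,
\begin{equation}\label{eq:main}
\norm{\hat\Theta-\Theta}_2\le192\sqrt{\frac{a_{\max}}{\mu}}\;\frac{d\max_j\lambda^j}{\mu^2}
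\le192\sqrt\kappa\;\frac{d\max_j\lambda^j}{\mu^2}.
\end{equation}
If also $\norm{B}_2=O(\norm{A}_2)$ and $\lambda^j\asymp\psi_jr$, then on the same event
$\norm{\hat\Theta-\Theta}_2/\norm{\Theta}_2=O(\kappa^2dr)$.
\end{theorem}

The integer $s$ plays the role of $s_0$ in~\cite{ZPS}. Conditions \eqref{eq:C1}
and \eqref{eq:C2} follow from the conditions used there, and they are automatic
whenever \eqref{eq:ZPS} asserts a small relative error. The next corollary records
this. It follows by substitution, carried out in Appendix~\ref{app:compare}.

\begin{corollary}\label{cor:ZPS}
Under the hypotheses of~\cite{ZPS} recalled above, the bounds \eqref{eq:ZPS} hold,
with $\kappa^{1/2}$ and $\kappa^2$ in place of $\kappa^2$ and $\kappa^4$, in each of
the following cases.
\begin{enumerate}
\item[(a)] $\kappa=O(1)$, and $C_0$ and $n/\log m$ exceed a sufficiently large constant.
\item[(b)] $\kappa$ is arbitrary, $\psi_j$ replaces $\psi_j^0$, and the order
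conditions have the explicit form used in the proof in
\cite[Section 3.2 and Appendix B]{ZPS}.
\item[(c)] $\kappa$ is arbitrary, $\psi_j$ replaces $\psi_j^0$, and the relative
error $\kappa^2d\max_j\lambda^j/\mu$ asserted by the first bound in \eqref{eq:ZPS}
is at most a sufficiently small constant. Here the two rank conditions in (A3)
can be dropped.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:repair}
The term $\sqrt{\tau_B}$ in \eqref{eq:psi} accounts for the measurement error in
the response $X_j$. It is present in the proof of \cite[Lemma 3.3]{ZPS} until the
last inequality, where it is absorbed into $C_0$. That step is valid for bounded
$\kappa$. For growing $\kappa$, Appendix~\ref{app:examples} shows that
\eqref{eq:ZPS} is false without this term. It also shows that, even with the term,
the constants in (A2) and (A3) cannot be arbitrary. So the printed statement does
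not hold for growing $\kappa$ without some qualification such as (b) or (c).
\end{remark}

\subsection{Proof sketch of Theorem~\ref{thm:main}}

Proposition~\ref{prop:dev} yields two bounds on $\Delta$. The first concerns the
$m$ fixed vectors $w^j$. The second is uniform, in the norm
\[
\norm{v}_*^2=\norm{v}_A^2+\frac\mu s\norm{v}_1^2 .
\]

\begin{lemma}\label{lem:score}
Under (A1) and \eqref{eq:C1}, with probability at least $1-4/m^2$, for all $j$,
\[
\max_{i\ne j}\abs{(\Delta w^j)_i}\le\psi_jr\qquad\text{and}\qquad
\abs{(\Delta w^j)_j}\le2\psi_jr/\sqrt\mu .
\]
\end{lemma}

\begin{lemma}\label{lem:bilinear}
Under (A1) and \eqref{eq:C1}, with probability at least $1-2/m^2$,
\[
\abs{u^T\Delta v}\le\tfrac14\norm{u}_*\norm{v}_*\qquad\text{for all }u,v\in\R^m .
\]
\end{lemma}

The rest of the argument is deterministic. With $u=v$, Lemma~\ref{lem:bilinear}
gives the curvature needed to test optimality. With $u=e_j$, it transfers the
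error bound for $\hat\beta^j$ to $\hat\sigma_j^2$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Work on the events of the two lemmas. Fix $j$ and drop it from $w^j$, $\sigma_j$,
$\hat\sigma_j$ and $\lambda^j$. Let $\hat w$ equal $1$ in position $j$ and
$-\hat\beta^j$ elsewhere, and put $\delta=\hat w-w$. Then
$\hat\sigma^2=e_j^T\hat\Gamma\hat w$ and $\tilde\Theta e_j=\hat w/\hat\sigma^2$.

By \eqref{eq:lasso}, $\hat w$ minimizes $\frac12v^T\hat\Gamma v+\lambda\norm{v}_1$ over
the convex set $\{v:v_j=1,\ \norm{v}_1\le1+b_1\}$, which contains both $w$ and $e_j$.
Moving from $\hat w$ towards a point $v$ of this set, and using convexity of the
$\ell_1$ norm, gives
\begin{equation}\label{eq:opt}
(\hat w-v)^T\hat\Gamma\hat w\le\lambda\big(\norm{v}_1-\norm{\hat w}_1\big).
\end{equation}
Lemma~\ref{lem:bilinear} gives
\begin{equation}\label{eq:RE}
u^T\hat\Gamma u\ge\tfrac34\norm{u}_A^2-\frac{\mu}{4s}\norm{u}_1^2
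\qquad\text{for all }u\in\R^m .
\end{equation}

\textbf{Step 1: test at $v=w$.}
Since $\delta_j=0$, \eqref{eq:w} gives $\delta^TAw=0$. So, with $S$ the support of
$w$, \eqref{eq:opt} implies
\[
\delta^T\hat\Gamma\delta+\delta^T\Delta w\le\lambda\big(2\norm{\delta_S}_1-\norm{\delta}_1\big).
\]
Lemma~\ref{lem:score} gives $\abs{\delta^T\Delta w}\le\frac\lambda4\norm{\delta}_1$.
Since $\norm{\delta}_1\le2b_1$, \eqref{eq:C2} gives
$\frac\mu s\norm{\delta}_1^2\le\lambda\norm{\delta}_1$. With \eqref{eq:RE} we obtain
\[
\tfrac34\norm{\delta}_A^2+\tfrac\lambda2\norm{\delta}_1
\le2\lambda\norm{\delta_S}_1\le2\lambda\sqrt{d/\mu}\,\norm{\delta}_A .
\]
Put $R=(\norm{\delta}_A^2+\lambda\norm{\delta}_1)^{1/2}$. Then
$R^2/2\le2\lambda\sqrt{d/\mu}\,R$, and hence
\begin{equation}\label{eq:delta}
\norm{\delta}_*\le R\le4\lambda\sqrt{d/\mu},\qquad
\norm{\delta}_1\le R^2/\lambda\le16\lambda d/\mu .
\end{equation}

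\textbf{Step 2: test at $v=e_j$.}
Let $h=\norm{\hat\beta^j}_1\le b_1$. Apply \eqref{eq:opt}, then \eqref{eq:RE} with
$\norm{\hat w}_2\ge1$, and finally \eqref{eq:C2}:
\begin{equation}\label{eq:lower}
\hat\sigma^2\ge\hat w^T\hat\Gamma\hat w+\lambda h
\ge\frac{3\mu}4-\frac{\mu}{2s}(1+h^2)+\lambda h\ge\frac\mu4 .
\end{equation}

\textbf{Step 3: assemble the column.}
By \eqref{eq:w}, $\hat\sigma^2-\sigma^2=(\Delta w)_j+e_j^T(A+\Delta)\delta$. The two
lemmas, the Cauchy--Schwarz inequality, \eqref{eq:delta} and
$\norm{e_j}_*^2\le2a_{\max}$ give
\[
\abs{\hat\sigma^2-\sigma^2}\le\frac{\lambda}{2\sqrt\mu}+\frac54\norm{e_j}_*\norm{\delta}_*
\le8\lambda\sqrt{d\,a_{\max}/\mu}.
\]
Now $(\tilde\Theta-\Theta)e_j=\big(\delta-(\hat\sigma^2-\sigma^2)\Theta e_j\big)/\hat\sigma^2$
and $\norm{\Theta e_j}_1\le\sqrt d/\mu$. By \eqref{eq:delta} and \eqref{eq:lower},
\begin{equation}\label{eq:column}
\norm{(\tilde\Theta-\Theta)e_j}_1
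\le\frac4\mu\Big(16+8\sqrt{\frac{a_{\max}}\mu}\Big)\frac{d\lambda}{\mu}
\le96\sqrt{\frac{a_{\max}}{\mu}}\;\frac{d\lambda}{\mu^2}.
\end{equation}
Taking $T=\Theta$ in \eqref{eq:proj} proves \eqref{eq:main}.

Finally, let $\norm{B}_2=O(\norm{A}_2)$. Then $D_0'$, $\tau_B^{+/2}$, $\sqrt{\tau_B}$
and $\sigma_j$ are all $O(\norm{A}_2^{1/2})$, and $\norm{\beta^{j*}}_2\le\sqrt\kappa$ by
\eqref{eq:w}. Thus $\psi_j=O(\mu\kappa^{3/2})$. The last assertion follows from
\eqref{eq:main} and $\norm{\Theta}_2=1/\mu$. \qed

\subsection{Related work and discussions}

A Gaussian version of the theorem appeared in Park, Shedden and
Zhou~\cite{PSZ17}. The subgaussian proof in~\cite{ZPS} draws on Lemmas 5, 11 and
15, Corollaries 25 and 42, and Theorem 26 of~\cite{RZ17}, and on Corollary 5
of~\cite{LW12}. Zhou~\cite{Zhou24} adapts the last of these to matrix-variate data
with missing values. None of these results is used here.

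The individual devices in our proof have precedents. The Hanson--Wright
inequality also underlies~\cite{RZ17}. The sampling in Lemma~\ref{lem:bilinear}
is Maurey's empirical method~\cite{Pisier}, which Rudelson and Zhou~\cite{RZ13}
and Oliveira~\cite[Lemma 5.1]{Oli} applied to restricted eigenvalues. Oliveira's
transfer principle is the closest to our argument. It extends a lower bound on a
quadratic form from sparse vectors to all vectors. We use two samples, so as to
bound the bilinear form, and take the union bound directly over their possible
values.

Inequality \eqref{eq:RE} implies the Lower-RE condition of~\cite{LW12}. Step 1 is
the standard Lasso argument, in the first-order form of Loh and
Wainwright~\cite{LW15}. As in that paper, only \eqref{eq:opt} is needed, so the
theorem holds for all stationary points of \eqref{eq:lasso}. The first inequality
in \eqref{eq:lower} is the constrained version of a known identity for the
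nodewise Lasso~\cite{vdG14,JvdG}, and \eqref{eq:proj} is from~\cite{Yuan10,LW12}.
Our contribution is to combine these devices so that the term-by-term analysis,
the separate entrywise bound and the perturbation argument for $1/\hat\sigma_j^2$
are no longer needed.

\section{Proof of Proposition~\ref{prop:dev} and Lemmas~\ref{lem:score}
and~\ref{lem:bilinear}}\label{sec:lemmas}

\begin{theorem}[Hanson--Wright inequality {\cite[Theorem 1.1]{RV13}}]\label{thm:HW}
There is an absolute constant $C_H\ge1$ with the following property. Let $z$ have
independent centered coordinates with $\psi_2$ norm at most $K$, let $H$ be a fixed
square matrix, and let $t>0$. With probability at least $1-2e^{-t}$,
\[
\abs{z^THz-\E z^THz}\le C_HK^2\big(\sqrt t\,\norm{H}_F+t\norm{H}_2\big).
\]
\end{theorem}

\begin{proof}[Proof of Proposition~\ref{prop:dev}]
Choose an orthogonal matrix $U$ with $UBU^T=\operatorname{diag}(\eta_1,\dots,\eta_n)$.
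Since $\E X_{pi}X_{qk}=\mathbf 1_{p=q}A_{ik}+B_{pq}\mathbf 1_{i=k}$, the rows
$y_1,\dots,y_n$ of $UX$ are uncorrelated, with covariances
$\Sigma_\ell=A+\eta_\ell I_m$. These satisfy $\sum_\ell\Sigma_\ell=n\Sigma$ and
$\Sigma_\ell\preceq\bar\Sigma\preceq(n/n_e)\Sigma$.

Let $z$ list the entries of $Z_1$ and $Z_2$. The stacked vector
$(\Sigma_\ell^{-1/2}y_\ell)_{\ell\le n}$ is linear in $z$ and has identity covariance,
so it equals $Qz$ with $QQ^T=I$. Let $H$ be block diagonal with blocks
$H_\ell=\Sigma_\ell^{1/2}G\Sigma_\ell^{1/2}$. Then
\[
\ip{G,X^TX}=\sum_\ell y_\ell^TGy_\ell=z^TQ^THQz ,
\]
and this has mean $n\ip{G,\Sigma}$. Put $\nu=\norm{\bar\Sigma^{1/2}G\Sigma^{1/2}}_F$, so
that $\nu^2=\tr(G^T\bar\Sigma G\Sigma)$. We have
\[
\norm{H_\ell}_F^2=\tr(G^T\Sigma_\ell G\Sigma_\ell)\le\tr(G^T\bar\Sigma G\Sigma_\ell).
\]
Summing over $\ell$ gives $\norm{H}_F^2\le n\nu^2$, and maximizing over $\ell$ gives
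$\norm{H}_2^2\le(n/n_e)\nu^2$. The same bounds hold for $Q^THQ$. By
Theorem~\ref{thm:HW}, with probability at least $1-2e^{-t}$,
\[
n\abs{\ip{G,\Delta_0}}\le C_HK^2\nu\big(\sqrt{tn}+t\sqrt{n/n_e}\big)\le2C_HK^2\nu\sqrt{tn}.
\]
Take $C_1=2C_H$.
\end{proof}

For the two lemmas put $L=s\log(e+m/s)$. Since $(1+m/s)^s\ge m$, condition
\eqref{eq:C1} gives $4\log m\le6L\le n_e$.

\begin{proof}[Proof of Lemma~\ref{lem:score}]
Apply Proposition~\ref{prop:dev} with $t=4\log m$ to the $m^2$ matrices $e_i(w^j)^T$
and to $I_m/m$. The total failure probability is at most
$2(m^2+1)m^{-4}\le4/m^2$. The diagonal entries of $\bar\Sigma$ are at most
$(D_0')^2$. So the Frobenius norms in the proposition are, respectively,
\[
\norm{e_i}_{\bar\Sigma}\norm{w^j}_\Sigma
\le D_0'\big(\sigma_j^2+\tau_B+\tau_B\norm{\beta^{j*}}_2^2\big)^{1/2}
\qquad\text{and}\qquad
\frac{\sqrt{\tr(\bar\Sigma\Sigma)}}{m}\le D_0'\rho,
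\]
where $\rho^2=\norm{\Sigma}_2/m$. By \eqref{eq:trace}, for all $i$ and $j$,
\[
\abs{(\Delta w^j)_i}\le C_0K^2D_0'\,r
\big(\sigma_j+\sqrt{\tau_B}+\sqrt{\tau_B}\norm{\beta^{j*}}_2+\rho\abs{w^j_i}\big).
\]
For $i\ne j$, use $\abs{w^j_i}\le\norm{\beta^{j*}}_2$ and
$\sqrt{\tau_B}+\rho\le\tau_B^{+/2}$. For $i=j$, use $w_j^j=1$, $\mu\le1$ and
$\rho^2\le\tr(\Sigma)/m=1+\tau_B\le(\sigma_j^2+\tau_B)/\mu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bilinear}]
Let $\mathcal N$ be the set of averages of $s$ vectors taken, with repetition, from
$\{\pm e_1,\dots,\pm e_m\}$. Then
$\abs{\mathcal N}\le\binom{2m+s}{s}\le(e+2em/s)^s\le e^{2L}$. Apply
Proposition~\ref{prop:dev} with $t=6L$ to every $G=xy^T$ with $x,y\in\mathcal N$.
With probability at least $1-2e^{-2L}\ge1-2/m^2$,
\begin{equation}\label{eq:finite}
\abs{x^T\Delta_0y}\le C_1K^2\sqrt{6L/n_e}\,\norm{x}_\Sigma\norm{y}_\Sigma
\le\frac{\norm{x}_\Sigma\norm{y}_\Sigma}{8M}\qquad\text{for all }x,y\in\mathcal N,
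\end{equation}
by $\bar\Sigma\preceq(n/n_e)\Sigma$ and \eqref{eq:C1}. Fix $X$ in this event.

By homogeneity, assume $\norm{u}_1=\norm{v}_1=1$. Let $x\in\mathcal N$ be the average
of $s$ independent vectors, each equal to $\operatorname{sign}(u_i)e_i$ with
probability $\abs{u_i}$. Then $\E x=u$. Since $\Sigma\preceq MA$ and
$\Sigma_{ii}\le M\mu$,
\[
\E\norm{x}_\Sigma^2\le\norm{u}_\Sigma^2+\frac1s\max_i\Sigma_{ii}\le M\norm{u}_*^2 .
\]
Construct $y$ from $v$ in the same way, independently of $x$. By \eqref{eq:finite},
\[
\abs{u^T\Delta_0v}=\abs{\E\,x^T\Delta_0y}
\le\frac{\E\norm{x}_\Sigma\;\E\norm{y}_\Sigma}{8M}\le\tfrac18\norm{u}_*\norm{v}_* .
\]
As $e_i\in\mathcal N$, \eqref{eq:trace} and \eqref{eq:finite} also give
$\abs{\hat\tau_B-\tau_B}\le\mu/8$. Hence
$\abs{(\hat\tau_B-\tau_B)u^Tv}\le\frac18\norm{u}_*\norm{v}_*$. Adding the two bounds
proves the lemma.
\end{proof}

\section{Conclusion}

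The operator norm rate in the Kronecker sum model follows from one deviation
inequality, one sampling argument and two uses of first-order optimality. The
distribution of $X$ enters only through Proposition~\ref{prop:dev}, so the same
proof applies to any data matrix that satisfies that proposition. We do not know
whether the remaining factor $\sqrt{a_{\max}/\mu}$ in \eqref{eq:main} is necessary.

\appendix

\section{Comparison of hypotheses}\label{app:compare}

\begin{proof}[Proof of Corollary~\ref{cor:ZPS}]
In each case we exhibit an integer $s$ satisfying \eqref{eq:C1} and \eqref{eq:C2}.
We use that $s\log(e+m/s)$ increases with $s$, and that $M=O(\kappa)$ because
$\tau_B=O(\norm{A}_2)$. Also $(D_0')^2\ge\mu+\norm{B}_2\ge n\mu/n_e$, so \eqref{eq:w}
gives
\begin{equation}\label{eq:lamlow}
\lambda^j\ge4C_0D_0'\sigma_jr\ge4C_0\,\mu\max(1,\sqrt\phi\,b_0)\sqrt{(\log m)/n_e}.
\end{equation}

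(a) Here $\sqrt{\tau_B}=O(\sqrt\mu)=O(\sigma_j)$, so the passage from $\psi_j^0$ to
$\psi_j$ is absorbed by a constant factor in $C_0$. Take $s=\lfloor cd_0\rfloor$ with
$0<c<1$. Then
\[
s\log(e+m/s)\le c\,\big(1+\log(1/c)\big)\,d_0\log(e+m/d_0),
\]
so (A3) gives \eqref{eq:C1} for a small constant $c$. For $d_0$ large we have
$s\ge cd_0/2\ge1$. Since $d=O(d_0)$, it follows that $2\mu b_1/s=O(\mu b_0r)$. By
\eqref{eq:lamlow} and $n_e\le n$, \eqref{eq:C2} holds for $C_0$ large.

(b) The proof in~\cite{ZPS} works with an integer $s_0\ge1$ and the number
$M_A=64C(\rho_{\max}(s_0,A)+\tau_B)/\mu$. Here $\rho_{\max}(s_0,A)\ge a_{\max}$ is a
sparse eigenvalue and $C$ is a constant left unspecified. Its conditions include
\[
s_0\le\frac{4d_0}{M_A^2},\qquad
\frac{\mathcal Vm}{d_0}\ge e,\qquad
\frac{\tr(B)}{\norm{B}_2}\ge16c'K^4d_0\log\frac{\mathcal Vm}{d_0},\qquad
\frac{\mu\sqrt d}{2s_0}\le\frac{\lambda^j}{4b_0},
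\]
where $c'>0$ is a constant and $\mathcal V=3eM_A^3/2$ as in~\cite{RZ17}. Take $s=s_0$.
The last condition is exactly \eqref{eq:C2}. Since $M\le M_A/(64C)$, the first two give
\[
M^2s_0\log\Big(e+\frac m{s_0}\Big)
\le\frac{d_0}{(32C)^2}\log\Big(e+\frac{M_A^2m}{4d_0}\Big)
\le\frac{2d_0}{(32C)^2}\log\frac{\mathcal Vm}{d_0}
\]
for $C\ge1$. The third condition then gives \eqref{eq:C1} once $C\ge C_1/\sqrt{c'}$.

(c) Put $N=n_e/\log m$ and $\epsilon=\kappa^2d\max_j\lambda^j/\mu$. By
\eqref{eq:lamlow}, $\kappa^2d\le\epsilon\sqrt N$. Take $s=\lfloor cN/\kappa^2\rfloor$.
Since $\log(e+m)\le3\log m$, \eqref{eq:C1} holds for a small constant $c$, provided
$s\ge1$. As $N/\kappa^2\ge\epsilon^{-2}$, for small $\epsilon$ we have
$s\ge cN/(2\kappa^2)\ge1$. Hence
\[
\frac{2\mu b_1}{s}\le\frac{4\mu b_0\kappa^2\sqrt d}{cN}\le\frac{4\mu b_0\epsilon}{c\sqrt N},
\]
and \eqref{eq:lamlow} gives \eqref{eq:C2} once $\epsilon\le c\sqrt\phi$.
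\end{proof}

\section{Two examples with growing condition number}\label{app:examples}

These examples justify Remark~\ref{rem:repair} and are not used elsewhere. In both,
$Z_1$ and $Z_2$ are Gaussian and $n\to\infty$ through even integers. Statements about
random quantities hold with probability tending to one.

Group the coordinates into pairs $\{2i-1,2i\}$, and let $P$ be the permutation matrix
that swaps the two members of each pair. Take $A=D(I_m+bP)$ and $B=\tau_BI_n$, where
$0<b<1$ and $D$ is diagonal, constant on pairs and of trace $m$. Then $d=2$ and
$\sigma_j^2=D_{jj}(1-b^2)$, and each $\beta^{j*}$ has a single nonzero entry, equal to
$b$. We take $b_0=b$ and $b_1=\sqrt2\,b$. Both examples satisfy (A1)--(A3).

\subsection{The term $\sqrt{\tau_B}$ is needed}

Let $m=n$, $\tau_B=\log n$ and $b=n^{-1/3}$. Let $D_{jj}=\tau_B$ on the last pair, and
$D_{jj}=a=(m-2\tau_B)/(m-2)$ elsewhere. Then $\kappa\sim\log n$. Write $\tilde O(x)$ for
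a quantity bounded by $xn^{o(1)}$, uniformly in all indices.

Fix any $C_0\ge2C_1$. For $j\le m-2$ we have $\psi_j^0=O(\sqrt{\tau_B})$, so
$\lambda^j=\lambda:=\frac43(1+\tau_B)r$ exceeds $4\psi_j^0r$ for large $n$. On the last
pair take $\lambda^j=4\psi_jr$. Conditions \eqref{eq:C1} and \eqref{eq:C2} hold with
$s=\lfloor\sqrt n\rfloor$, and \eqref{eq:ZPS} asserts an error of $\tilde O(n^{-1/2})$.
We show that the error is at least $n^{-4/9-o(1)}$.

By Proposition~\ref{prop:dev}, all entries of $\Delta_0$ and $\Delta$ are
$\tilde O(n^{-1/2})$. Let $J$ be the set of $(i,j)$ with $i,j\le m-2$ in different pairs.
Given the column $X_j$, the entries $\hat\Gamma_{ij}$ with $(i,j)\in J$ and $i$ of fixed
parity are independent centered normal variables. Their variance is
$(a+\tau_B)\norm{X_j}_2^2/n^2\sim(1+\tau_B)^2/n$. So each exceeds either of the levels
$\lambda\pm n^{-1/2}$ in absolute value with probability $n^{-8/9+o(1)}$. By Chernoff's
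bound, for every $j\le m-2$ and for both levels, the number of exceedances is
$n^{1/9+o(1)}$.

Fix $j\le m-2$, and let $S_\lambda(x)=\operatorname{sign}(x)(\abs x-\lambda)_+$. The entries
of $\hat\Gamma-D$ are $\tilde O(b)$, and $\norm{\hat\beta^j}_1\le\sqrt2\,b$. Hence the
Karush--Kuhn--Tucker conditions for \eqref{eq:lasso} read
\[
D_{ii}\hat\beta^j_i=S_{\lambda'}\big(\hat\Gamma_{ij}+\tilde O(n^{-2/3})\big),\qquad i\ne j,
\]
for some $\lambda'\ge\lambda$, with $\lambda'=\lambda$ if the constraint is slack. They
imply that $\hat\beta^j$ has $\tilde O(n^{1/9})$ nonzero entries and that
$\norm{\hat\beta^j}_1\le b+\tilde O(n^{-7/18})<b_1$. So $\lambda'=\lambda$. Moreover
$\hat\sigma_j^2=1+\tilde O(n^{-1/2})$.

Define a symmetric matrix $F$ by $F_{ij}=-S_\lambda(\hat\Gamma_{ij})$ on $J$ and $F_{ij}=0$
elsewhere. For $j\le m-2$, column $j$ of $\tilde\Theta-\Theta-F$ has four entries outside
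$J$, each $\tilde O(n^{-1/2})$. It has $\tilde O(n^{1/9})$ nonzero entries in $J$, each
$\tilde O(n^{-2/3})$. The last two columns have $\ell_1$ norm $\tilde O(n^{-1/2})$ by
\eqref{eq:column}, whose proof uses only the penalty of the column in question. Thus
\eqref{eq:proj} gives $\norm{\hat\Theta-\Theta-F}_2=\tilde O(n^{-1/2})$.

On the other hand, $Fe_1$ has $n^{1/9+o(1)}$ entries of size at least $n^{-1/2}$, so
$\norm{F}_2\ge n^{-4/9-o(1)}$. Therefore $\norm{\hat\Theta-\Theta}_2\ge n^{-4/9-o(1)}$.

\subsection{The order conditions must be quantified}

Let $m=n^8$, $\tau_B=1$ and $b=e^{-n}$. Let $D_{jj}=r$ for $j\le m/2$, and $D_{jj}=2-r$
elsewhere. Then $\kappa\sim2\sqrt{d_0}$. Take $\lambda^j=4\psi_jr=O(r)$, so that the first
bound in \eqref{eq:ZPS} asserts an error of $O_P(r^{-3})=O_P(n^{3/2})$.

Proposition~\ref{prop:dev} with $G=I_m/m$ gives $\hat\tau_B-1=O_P((mn)^{-1/2})$. Since
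$b_1$ is exponentially small, $\hat\sigma_j^2=\norm{X_j}_2^2/n-1+o_P(m^{-1/2})$ uniformly
in $j$. For odd $j\le m/2$, the variables $\norm{X_j}_2^2/n$ are independent copies of
$(1+r)\chi_n^2/n$. By Stirling's formula, their density on $[1-m^{-1/2},1+m^{-1/2}]$ is at
least $e^{-(1+o(1))nr^2/4}=m^{-1/4-o(1)}$. There are $m/4$ of them, so at least one falls in
this interval. Hence $\max_j\abs{\tilde\Theta_{jj}}\ge\sqrt m/2$.

Apply \eqref{eq:proj} with $T$ the diagonal part of $\tilde\Theta$. It gives
$\norm{\hat\Theta}_2\ge(1-2b_1)\max_j\abs{\tilde\Theta_{jj}}\ge n^4/4$. Since
$\norm{\Theta}_2=O(\sqrt n)$, the asserted bound fails.

\end{document}
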